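\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep}
\setlist[enumerate,1]{label=(\alph*)}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{observation}[definition]{Observation}
\newtheorem{algorithm}[definition]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ESN}{Y_{ESN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}

\title{Tight conditional bounds for computing all extreme-supported
non-dominated points of combinatorial problems with parallel elements}
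\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extreme-supported non-dominated points of a multi-objective combinatorial
problem can be computed by scalarisation or by moving between adjacent
solutions. We ask when either approach can be beaten, and study this for linear
objectives in problems that allow parallel elements, such as problems on
multigraphs. The deciding quantity is the exchange number $k$: the largest
number of elements that enter a solution along an edge of the underlying
polytope on which some element also leaves.

For every fixed set system, with $m$ parallel elements in total, we compute all
$N$ points for $d$ objectives in time $m^k$ times a polynomial in $N$, $d$, and
the bit length of the costs. Under the strong exponential time hypothesis, the
exponent $k$ is optimal for every set system with $k\geq2$. For interval-closed
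set systems, which include clutters and independence systems, the exponential
time hypothesis yields two further results. For fixed $d$, the best exponent in
the combined input and output size is $\Theta(\min\{d,k\})$. Moreover, a problem
that allows parallel elements, and whose solutions can be found and recognised
efficiently, has an output-polynomial algorithm for arbitrarily many objectives
if and only if its exchange number is bounded.
\end{abstract}

\section{Introduction}

A combinatorial problem with several objectives usually has many non-dominated
points. The extreme-supported ones, $\ESN$, form the smallest set that contains
an optimal point for every weighted sum of the objectives, and computing them is
a basic task in multi-objective and parametric optimisation. Their number $N$
can be superpolynomial already for bi-objective shortest paths~\cite{Car83}.
Running times are therefore measured in the input size and $N$, and an algorithm
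that is polynomial in both is called \emph{output-polynomial}~\cite{BEMM17}.

Most algorithms work in the objective space. Dichotomic search~\cite{AN79}, its
recursive extension~\cite{PGE10}, and Benson's algorithm with its dual
variant~\cite{Ben98,ELS12} belong to this family. B\"okler and
Mutzel~\cite{BM15} showed that, for every fixed number $d$ of objectives, this
approach is output-polynomial whenever the weighted-sum problem is polynomially
solvable. The exponent in their bound grows linearly with $d$.

Other algorithms use the structure of the decision space. Bachtler, Fritz, and
Ruzika~\cite{BFR26} solve bi-objective problems by walking between adjacent
solutions. They give a condition on the adjacency relation under which this is
correct, and ask about extensions to more objectives and to further problems.
For more objectives, one can exploit that the underlying polytope has few edge
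directions. Methods based on hyperplane arrangements do so with an exponent that
again grows with $d$~\cite{OR04,HR25,MW26}. Fukuda~\cite{Fuk04} avoids this
growth for Minkowski sums, and Emiris, Fisikopoulos, and G\"artner~\cite{EFG16}
avoid it for any polytope given by an optimisation oracle and a list of its edge
directions. For many problems, though, neighbourhoods are exponentially large.

Some limits are known. It is hard to enumerate the vertices of a general
polyhedron~\cite{KBB08} or of a projection of a general polytope~\cite{Tiw08},
and to enumerate all non-dominated points of a shortest path
problem~\cite{BEMM17}. These results exhibit hard cases. They do not tell us,
for a given problem, whether there is a third approach that is fast when both
the number of objectives and the neighbourhoods are large.

We show that, under standard complexity hypotheses, there is no such approach
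for a broad class of problems. Our main requirement is that an element may be
replaced by parallel copies with different costs, as an edge may in a
multigraph. The complexity is then governed by one parameter of the adjacency
graph, which we call the \emph{exchange number} $k$. It is $1$ for matroids and
unbounded for paths, matchings, arborescences, and cuts. As in Grohe's
classification of constraint satisfaction problems~\cite{Gro07}, the lower
bounds apply to every structure with a large parameter.

The idea behind the lower bounds is that one long edge of the polytope suffices.
Copies of an element that leaves along this edge describe an arbitrary polytope,
and copies of the $k$ elements that enter describe a Minkowski sum. An algorithm
that has listed the vertices of the polytope may only stop if the sum is
contained in it. Such containment questions are known to be hard in high
dimension~\cite{FO85,KKW15}, but we need to control the number of summands and
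the dimension at the same time. To do so, we use the splitting technique
of~\cite{Wil05,PW10} and an encoding of sums on the moment curve, an idea that
Erickson~\cite{Eri99} used for convex hull problems.

The matching algorithm has to cope with long edges along which no element
leaves. We show that they never need to be scanned, provided that we also solve
the weighted-sum problems involving a bounded number of objectives.

\paragraph{Contributions and outline.}
Section~\ref{sec:prelims} introduces the model, in which a fixed set system is
extended to $m$ parallel elements whose costs have $L$ bits.
In Section~\ref{sec:algorithm}, we give an algorithm that takes time
$m^k(N+d+L)^{O(1)}$ for every fixed set system.
In Section~\ref{sec:lower}, we first show unconditionally that the best exponent
of $m$ in such a bound depends only on $k$. Under the strong exponential time
hypothesis it equals $k$ (Theorem~\ref{thm:exact}), which singles out matroids
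among all clutters. For interval-closed set systems and fixed $d$, we then show
that the best exponent of $m+N+L$ is $\Theta(\min\{d,k\})$ under the exponential
time hypothesis (Theorem~\ref{thm:fixed}). Thus, the better of the two known
approaches has the optimal exponent up to a constant factor.
In Section~\ref{sec:dichotomy}, we use the same hypothesis to classify the
interval-closed problems that allow parallel elements and whose solutions can be
found and recognised efficiently. Such a problem is output-polynomial for
arbitrarily many objectives exactly when exchanges of bounded size satisfy the
bi-objective condition of~\cite{BFR26} (Theorem~\ref{thm:dichotomy}).
Sufficiency can also be derived from~\cite{EFG16}; the new part is necessity.

\section{Preliminaries}
\label{sec:prelims}

We first describe the computational problem, then the notions of adjacency that
govern it, and finally the hypotheses on which the lower bounds rest. For the
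standard polyhedral facts we use, see~\cite{Sch86}.

\subsection{Multi-objective optimisation with parallel elements}

A \emph{set system} is a family $X$ of subsets of a finite set $E$ that has at
least one non-empty member. We identify sets with their incidence vectors and
write $g(x)=\sum_{e\in x}g_e$ if $g$ assigns a number or a vector to each
element.

\begin{definition}
An instance of the problem $\Pi(X)$ consists of a number $d$ of objectives and a
non-empty finite set $C_e\subseteq\ZZ^d$ for every $e\in E$. A \emph{solution}
$s=(x,c)$ consists of a set $x\in X$ and a choice of $c_e\in C_e$ for every
$e\in x$. Its objective vector, to be minimised, is $f(s)=c(x)$. We write
$m=\sum_{e\in E}|C_e|$ and denote the largest encoding length of an entry of a
cost vector by $L$. The restriction to a fixed $d$ is called $\Pi_d(X)$.
\end{definition}

The vectors in $C_e$ are the costs of the parallel copies of $e$. For example,
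if $X$ consists of the spanning trees of a graph, then $\Pi(X)$ is the
multi-objective spanning tree problem on the multigraphs with this underlying
graph.

For a finite set $Z\subseteq\RR^d$, let $Z^\uparrow=\conv Z+\RR^d_{\geq0}$. If
$Y$ is the set of all objective vectors, then the set $\ESN$ of
\emph{extreme-supported non-dominated points} is the vertex set of $Y^\uparrow$.
It satisfies $\ESN^\uparrow=Y^\uparrow$. \emph{Solving} an instance means listing
$\ESN$, and we put $N=|\ESN|$.

Let $\Lambda=\{\lambda\in\RR^d_{\geq0}:\one\T\lambda=1\}$ be the weight set. For
$\lambda\in\Lambda$, let $\opt(\lambda)$ be a solution that minimises
$(\lambda\T f,f_1,\ldots,f_d)$ lexicographically. Its image is also the
lexicographic minimum over $Y^\uparrow$ and hence lies in $\ESN$. To compute it,
we take the lexicographically best vector of each $C_e$ and try all $x\in X$.

\subsection{Adjacency and the exchange number}

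Two sets $x,x'\in X$ are \emph{adjacent} if they span an edge of the polytope
$\conv X$. Equivalently, they are the only minimisers over $X$ of some
$\gamma\in\ZZ^E$. For every face containing $x$ and every point $x^*$ of this
face, $x^*-x$ is a non-negative combination of the vectors $x'-x$ with $x'$ in
the face and adjacent to $x$. In particular, if $x$ does not minimise a linear
function over the face, then an adjacent set in the face has a smaller value.

\begin{definition}
The \emph{exchange number} of $X$ is
\[
 k(X)=\max\bigl(\{1\}\cup\{\,|x'\setminus x| :
 x,x'\in X\text{ adjacent},\ x\not\subseteq x'\,\}\bigr).
\]
If $x\subseteq x'$ are adjacent and $|x'\setminus x|>k(X)$, we call
$x'\setminus x$ a \emph{long insertion}. The dimension of the space spanned by
all long insertions is denoted by $\rho(X)$.
\end{definition}

Most classical problems have no long insertions. We call $X$
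\emph{interval-closed} if $x\subseteq z\subseteq x'$ and $x,x'\in X$ imply
$z\in X$. This covers families that are closed under subsets or under supersets.
It also covers \emph{clutters}, in which no member contains another.

\begin{observation}
\label{obs:interval}
Let $X$ be interval-closed. If $x\subseteq x'$ are members that differ in at
least two elements, one of which is $e$, then $x\cup\{e\}$ and
$x'\setminus\{e\}$ are two other members with the same midpoint. So $x$ and $x'$
are not adjacent. Hence $\rho(X)=0$, and adjacent sets differ in at most $2k(X)$
elements.
\end{observation}

\begin{example}
\label{ex:systems}
A non-empty family is the set of bases of a matroid if and only if any two
adjacent members differ by swapping one element for another~\cite{GGMS87}. So
the clutters with exchange number $1$ are exactly the matroids. For $\ell\geq2$,
each of the following clutters has exchange number $\ell$.
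\begin{enumerate}
 \item The two $s$-$t$-paths in a digraph formed by an arc from $s$ to $t$ and a
 path from $s$ to $t$ with $\ell$ arcs.
 \item The two minimal $s$-$t$-cuts in a graph formed by one edge in series with
 $\ell$ parallel edges.
 \item The two perfect matchings of a cycle of length $2\ell$.
 \item The spanning arborescences of a bidirected path $v_1,\ldots,v_\ell$
 together with a root that has arcs to $v_1$ and $v_\ell$. For each
 $0\leq i\leq\ell$, one arborescence reaches $v_1,\ldots,v_i$ from the left and
 the other vertices from the right. These are all the arborescences, and they
 are affinely independent. Hence the first and the last, which are disjoint, are
 adjacent.
\end{enumerate}
\end{example}

\subsection{Complexity hypotheses}

All algorithms are deterministic and we count bit operations. The
\emph{exponential time hypothesis} (ETH) states that, for some $\delta>0$, 3-SAT
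on $n$ variables cannot be decided in time $O(2^{\delta n})$. The \emph{strong
exponential time hypothesis} (SETH) states that, for every $\eta>0$, there is a
clause width for which SAT cannot be decided in time
$O(2^{(1-\eta)n})$~\cite{IP01}. We use two standard consequences of the
sparsification lemma~\cite{IPZ01}. The second combines it with the reduction
from 3-SAT in~\cite[Section~34.5.5]{CLRS09}, which creates two numbers for each
variable and each clause.

\begin{lemma}
\label{lem:hypotheses}
\leavevmode
\begin{enumerate}
 \item Under SETH, for every $\eta>0$ there is a $\Delta$ such that
 satisfiability of CNF formulas with $n$ variables and at most $\Delta n$
 clauses cannot be decided in time $O(2^{(1-\eta)n})$.
 \item Under ETH, there is a $\delta>0$ such that the subset sum problem for $n$
 numbers and a target of $O(n)$ bits each cannot be decided in time
 $O(2^{\delta n})$.
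\end{enumerate}
\end{lemma}

\section{An algorithm for every set system}
\label{sec:algorithm}

Throughout this section, $X$ is a set system, $k=k(X)$, and $\rho=\rho(X)$. The
algorithm maintains a non-empty set $S$ of solutions with distinct images in
$\ESN$. We write
\[
 F(\lambda)=\min_{y\in Y}\lambda\T y
 \qquad\text{and}\qquad
 F_S(\lambda)=\min_{s\in S}\lambda\T f(s),
\]
and call $\lambda\in\Lambda$ \emph{covered} if $F_S(\lambda)=F(\lambda)$. If
$\lambda$ is uncovered, then $\opt(\lambda)$ yields a new point of $\ESN$. If all
weights are covered, then $f(S)^\uparrow=Y^\uparrow$ and thus $f(S)=\ESN$. So the
task is to find an uncovered weight whenever there is one.

\subsection{Finding an uncovered weight}

We use two tests. The first is the usual objective space test, as
in~\cite{ELS12,BM15}, applied to a few objectives at a time. For
$J\subseteq\{1,\ldots,d\}$, let $\Lambda_J$ be the set of weights that vanish
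outside $J$ and let
\[
 Q_J=\{(\lambda,\theta)\in\Lambda_J\times\RR :
 \theta\leq\lambda\T f(s)\text{ for all }s\in S\}.
\]
The \emph{scalarisation test of order $j$} checks, for every $J$ with $|J|=j$
and every vertex $(\lambda,\theta)$ of $Q_J$, whether $\lambda$ is uncovered.

\begin{lemma}
\label{lem:scalarisation}
If the scalarisation test of order $j\leq d$ finds no uncovered weight, then
every weight with at most $j$ non-zero entries is covered.
\end{lemma}
\begin{proof}
Such a weight $\lambda$ lies in some $\Lambda_J$ with $|J|=j$. The point
$(\lambda,F_S(\lambda))$ is in $Q_J$, whose only recession direction is
$(0,-1)$. So there is a convex combination $\sum_i\mu_i(\lambda^i,\theta^i)$ of
vertices with $\sum_i\mu_i\lambda^i=\lambda$ and
$\sum_i\mu_i\theta^i\geq F_S(\lambda)$. Since $F$ is concave,
\[
 F(\lambda)\geq\sum_i\mu_iF(\lambda^i)=\sum_i\mu_iF_S(\lambda^i)
 \geq\sum_i\mu_i\theta^i\geq F_S(\lambda).\qedhere
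\]
\end{proof}

The second test works in the decision space.

\begin{definition}
\label{def:neighbour}
A \emph{neighbour} of a solution $(x,c)$ is obtained by
\begin{enumerate}
 \item replacing one vector $c_e$ by another vector of $C_e$, or
 \item passing to an adjacent $x'\in X$ with $|x'\setminus x|\leq k$, keeping the
 vectors on $x\cap x'$ and choosing arbitrary ones on $x'\setminus x$.
\end{enumerate}
\end{definition}

The \emph{adjacency test} solves one linear program for every $s\in S$ and every
neighbour $s'$ of $s$, looking for a $\lambda\in\Lambda$ with
$\lambda\T f(s')<F_S(\lambda)$. Such a weight is uncovered, and one exists if
and only if $f(s')\notin f(S)^\uparrow$.

This test ignores long insertions, and the next lemma shows that the
scalarisation test makes up for it. We join an arbitrary weight to one with
small support by a segment along which no long insertion becomes more expensive.
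When we follow this segment backwards, a long insertion can therefore never
become profitable.

\begin{lemma}
\label{lem:local}
If neither the adjacency test nor the scalarisation test of order
$\min\{d,\rho+1\}$ finds an uncovered weight, then all weights are covered.
\end{lemma}
\begin{proof}
Suppose that $\lambda_0$ is uncovered. For every $e\in E$, let $c^0_e\in C_e$ be
a cheapest vector for the weight $\lambda_0$. Consider the polytope of all
$\lambda\in\Lambda$ with
\[
 (\lambda-\lambda_0)\T c^0(D)=0\qquad\text{for every long insertion }D.
\]
It contains $\lambda_0$, and it is described by $\lambda\geq0$ and a system of
equations of rank at most $\rho+1$. So it has a vertex $\lambda_1$ with at most
$\rho+1$ non-zero entries, which is covered by Lemma~\ref{lem:scalarisation}.

Let $v=\lambda_1-\lambda_0$ and $\lambda_t=\lambda_0+tv$. The covered weights
form a closed set, so there is a smallest $\tau\in(0,1]$ for which
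$\lambda_\tau$ is covered. Since $S$ is finite, there are a $t\in(0,\tau)$ and a
solution $s=(x,c)\in S$ that attains $F_S$ at both $\lambda_t$ and
$\lambda_\tau$. Then $s$ is optimal for $\lambda_\tau$ but not for $\lambda_t$.
By the adjacency test, no neighbour of $s$ is better than $s$ for $\lambda_t$.

In particular, for $e\in x$, the vector $c_e$ is a cheapest one in $C_e$ for
$\lambda_t$. We choose such a vector $c_e$ for every $e\notin x$ as well. As $s$
is not optimal for $\lambda_t$, the set $x$ does not minimise
$\lambda_t\T c(\cdot)$ over $X$, so some adjacent $x'$ satisfies
$\lambda_t\T c(x')<\lambda_t\T c(x)$. The solution $(x',c)$ cannot be a neighbour
of $s$, which means that $|x'\setminus x|>k$. Hence $x\subseteq x'$, and
$D=x'\setminus x$ is a long insertion with $\lambda_t\T c(D)<0$.

For every $e\in E$, we have $\lambda_t\T c_e\leq\lambda_t\T c^0_e$ and
$\lambda_0\T c_e\geq\lambda_0\T c^0_e$. Subtracting and dividing by $t$ gives
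$v\T c_e\leq v\T c^0_e$. Therefore $v\T c(D)\leq v\T c^0(D)=0$ and
\[
 \lambda_\tau\T c(D)=\lambda_t\T c(D)+(\tau-t)\,v\T c(D)<0.
\]
So $(x',c)$ is better than $s$ for $\lambda_\tau$, a contradiction.
\end{proof}

\subsection{The algorithm and its running time}

\begin{algorithm}
\label{alg:main}
Start with $S=\{\opt(\lambda)\}$ for $\lambda=\one/d$ and repeat the following
steps.
\begin{enumerate}[label=(\arabic*)]
 \item Run the adjacency test and the scalarisation test of order
 $\min\{d,\rho+1\}$.
 \item If they find an uncovered weight $\lambda$, add $\opt(\lambda)$ to $S$.
 Otherwise, return $S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
Algorithm~\ref{alg:main} solves $\Pi(X)$ in time
\[
 \bigl(m^k+m(N+d)^{2\rho+2}\bigr)\cdot p,
\]
where $p$ is a polynomial in $N+d+L+|E|+|X|$ that does not depend on $X$. The
variant that only runs the scalarisation test of order $d$ solves $\Pi(X)$ in
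time $m(N+d)^d\cdot p$.
\end{theorem}
\begin{proof}
Every round but the last adds a new point of $\ESN$, so there are at most $N$
rounds. On termination all weights are covered, by Lemma~\ref{lem:local} for the
algorithm and by Lemma~\ref{lem:scalarisation} for the variant.

A solution has at most $m+|X|m^k$ neighbours, and each of them requires a linear
program with $d+1$ variables and $O(N+d)$ constraints. The polyhedron $Q_J$ has
dimension $j=|J|$ and at most $N+j$ inequalities, so its vertices are found by
solving at most $(N+j)^j$ linear systems. There are $\binom dj$ choices of $J$.
All weights that arise have polynomial encoding length, so each call of $\opt$
takes time $m$ times a polynomial. Factors of $\log m$ are absorbed in $p$,
since $\log|C_e|=O(dL)$.
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

We now show that both parts of Theorem~\ref{thm:algorithm} are essentially best
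possible. The first subsection embeds a containment problem into $\Pi(X)$, and
the other two show that it is hard.

\subsection{Embedding a containment problem}

The \emph{containment problem with $\ell$ summands} asks whether
\[
 A_1+\dots+A_\ell\subseteq B^\uparrow
\]
for given non-empty finite sets $A_1,\ldots,A_\ell,B\subseteq\ZZ^d$. The same
question with $\conv B$ in place of $B^\uparrow$, in a dimension less than $d$,
is a special case. Indeed, the linear map $y\mapsto(y,-\one\T y,0,\ldots,0)$
moves all points into the hyperplane $H=\{y:\one\T y=0\}$, and
$B^\uparrow\cap H=\conv B$ holds for $B\subseteq H$.

To decide containment with an enumeration algorithm, we stop the algorithm once
it has run for too long, a device due to Lawler, Lenstra, and Rinnooy
Kan~\cite{LLR80}. The set $B$ plays the part of the two additional paths in the
reduction of~\cite[Theorem~4.4]{BEMM17}.

\begin{lemma}
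\label{lem:embedding}
Fix a set system $X$ with $k(X)\geq2$ and let $1\leq\ell\leq k(X)$. Every
instance of the containment problem with $\ell$ summands in dimension $d$ can be
decided by running an algorithm for $\Pi_d(X)$ on one instance with
\[
 m\leq|A_1|+\dots+|A_\ell|+|B|+|E|,
\]
for as long as its time bound allows when $N\leq|B|$. The bit length grows by an
additive constant, and the remaining work takes time $m(d+L)^{O(1)}$.
\end{lemma}
\begin{proof}
There are adjacent $x,x'\in X$, an element $b\in x\setminus x'$, and distinct
elements $a_1,\ldots,a_\ell\in x'\setminus x$. Let $\gamma\in\ZZ^E$ have $x$ and
$x'$ as its only minimisers over $X$. Let $R$ bound the absolute values of all
entries of the given points and put $M=(\ell+2)R$. We give $b$ the set $B$, each
$a_i$ the set $A_i$, and every other element the set $\{0\}$. Then we obtain
$C_e$ by adding $M\gamma_e\one$ to all vectors of $e$.

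Let $y^0=M\gamma(x)\one$. The solutions that use $x$ have the images $y^0+B$, and
those that use $x'$ have the images $y^0+A_1+\dots+A_\ell$. Any other solution
has an image that is component-wise at least
\[
 y^0+(M-(\ell+1)R)\one=y^0+R\one,
\]
and so lies in $y^0+B^\uparrow$. Thus, containment holds if and only if
$Y^\uparrow=y^0+B^\uparrow$, which is equivalent to $\ESN\subseteq y^0+B$.

If the algorithm exceeds its time bound or outputs more than $|B|$ points, then
$N>|B|$ and containment fails. Otherwise, we compare its output with $y^0+B$.
\end{proof}

The adjacency test consists of containment problems itself. This gives a first
consequence, which needs no hypothesis: the best exponent of $m$ depends on $X$
only through the exchange number.

\begin{corollary}
Let $X$ and $X'$ be fixed set systems with $k(X')\leq k(X)$ and let $a\geq1$. If
$\Pi(X)$ can be solved in time $m^a(N+d+L)^{O(1)}$, then so can $\Pi(X')$.
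\end{corollary}
\begin{proof}
For $k(X')=1$, this follows from Theorem~\ref{thm:algorithm}. Otherwise, we run
Algorithm~\ref{alg:main} for $X'$ and only need to speed up the test of the
neighbours in Definition~\ref{def:neighbour}(b). For fixed $s$ and $x'$, their
images form a single point or a translate of a sum of at most $k(X)$ sets $C_e$.
Lemma~\ref{lem:embedding}, with $B=f(S)$, decides whether they all lie in
$f(S)^\uparrow$. If they do not, repeatedly halving the summands finds a
neighbour outside with $O(\log m)$ further calls.
\end{proof}

\subsection{Determining the exponent of $m$}

We encode an assignment of a formula by one point from each summand. The set $B$
is built from the ways in which a small group of clauses can be violated. A
convex parabola ensures that mixing different violations never produces a
satisfying assignment.

\begin{lemma}
\label{lem:sat}
Let $\varphi$ be a CNF formula with at least one clause. Split its variables
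into $\ell$ blocks and its clauses into $G\geq2$ groups of size at most $h$.
There are explicit sets $A_1,\ldots,A_\ell,B\subseteq\ZZ^{3\ell G}$ such that
$A_1+\dots+A_\ell\subseteq\conv B$ if and only if $\varphi$ is unsatisfiable.
The set $A_i$ has at most one point for each assignment of block $i$, we have
$|B|\leq\ell G^2\,2^{(\ell+1)h}$, and all entries have $O(h+\log(\ell G))$ bits.
\end{lemma}
\begin{proof}
We identify the subsets of each group with distinct integers in $[0,2^h)$. For
an assignment $z$ of a block, let $u_g(z)$ be the set of clauses in group $g$
that $z$ satisfies. A tuple $(u_1,\ldots,u_\ell)$ of subsets of group $g$ is
\emph{bad for $g$} if its union is not the whole group.

We reserve three coordinates for each pair of a block $i$ and a group $g$. Let
$\phi_{ig}(u)$ be the vector with entries $(1,u,u^2)$ in these coordinates and
zeros elsewhere. The set $A_i$ consists of the points
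$\sum_g\phi_{ig}(u_g(z))$ for all assignments $z$ of block $i$. The set $B$
consists of the points
\begin{equation}
\label{eq:bypass}
 \sum_{i=1}^{\ell}\phi_{ig}(u_i)+\ell(G-1)\,\phi_{i'g'}(u),
\end{equation}
where $g$ is a group, $(u_1,\ldots,u_\ell)$ is bad for $g$, $i'$ is a block,
$g'\neq g$ is a group, and $u$ is a subset of $g'$. The size bounds are
immediate.

Let $z_1,\ldots,z_\ell$ be assignments of the blocks and let
$y=\sum_{i,g}\phi_{ig}(u_g(z_i))$ be the corresponding point of the sum. Suppose
that they violate a clause in group $g$. Then the tuple with $u_i=u_g(z_i)$ is
bad for $g$. Taking $u=u_{g'}(z_{i'})$ for each of the $\ell(G-1)$ pairs
$(i',g')$ gives points~\eqref{eq:bypass} whose average is $y$. So $y\in\conv B$.

Now suppose that they satisfy $\varphi$. There is a linear function $\psi$ with
$\psi(\phi_{ig}(u))=(u-u_g(z_i))^2$ for all $i$, $g$, and $u$, and it vanishes at
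$y$. A tuple that is bad for $g$ differs from $(u_g(z_1),\ldots,u_g(z_\ell))$,
so $\psi$ is positive on $B$. Hence $y\notin\conv B$.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $X$ be any fixed set system and $k=k(X)$.
\begin{enumerate}
 \item The problem $\Pi(X)$ can be solved in time $m^k(N+d+L)^{O(1)}$, where the
 polynomial depends on $X$.
 \item If $k\geq2$ and SETH holds, then for all $\varepsilon,\beta>0$ there is a
 $d$ such that $\Pi_d(X)$ cannot be solved in time
 $O(m^{k-\varepsilon}(N+L)^\beta)$. In particular, the exponent $k$ in (a)
 cannot be lowered.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:algorithm}. For (b), we may assume that
$\varepsilon\leq1$. Let $\eta=\varepsilon/(3k)$ and take $\Delta$ from
Lemma~\ref{lem:hypotheses}(a). Choose a constant $G\geq2$ with
\[
 \frac{(k+1)\Delta}{G}\leq\min\Bigl\{\frac1k,\frac{\varepsilon}{2k\beta}\Bigr\}
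\]
and put $d=3kG+1$.

Given a formula with $n$ variables and at most $\Delta n$ clauses, we apply
Lemma~\ref{lem:sat} with $k$ blocks of size at most $\lceil n/k\rceil$ and
$h=\lceil\Delta n/G\rceil$. Lemma~\ref{lem:embedding} then gives an instance of
$\Pi_d(X)$ with $m=O(2^{n/k})$ and $L=O(n)$, and we have
$|B|^\beta=O(2^{\varepsilon n/(2k)})$. Its construction takes time
$2^{n/k}n^{O(1)}$, and $1/k\leq1-\varepsilon/k$. An algorithm as in (b) would
therefore decide satisfiability in time
\[
 2^{(1-\varepsilon/k)n}\,2^{\varepsilon n/(2k)}\,n^{O(1)}=O(2^{(1-\eta)n}),
\]
contradicting the choice of $\Delta$.
\end{proof}

For $k=1$, the exponent is optimal simply because the costs have to be read.
Together with Example~\ref{ex:systems}, the theorem gives a computational
characterisation of matroids.

\begin{corollary}
Assume SETH and let $X$ be a fixed clutter. Then $\Pi(X)$ can be solved in time
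$m^{2-\varepsilon}(N+d+L)^{O(1)}$ for some $\varepsilon>0$ if and only if $X$ is
the set of bases of a matroid.
\end{corollary}

\subsection{A given number of objectives}

The dimension in Theorem~\ref{thm:exact}(b) can be far larger than $k$. To
compare adjacency with scalarisation, we need $\ell$ summands to be hard in
dimension $O(\ell)$. We let $\conv B$ be a cyclic polytope and place each point
of the sum very close to one of its faces. A small perturbation then pushes the
point outwards exactly if the chosen numbers add up to zero.

\begin{lemma}
\label{lem:sum}
Let $U_1,\ldots,U_\ell$ be pairwise disjoint non-empty finite sets of integer
multiples of $\ell+2$. Let $W$ consist of $u-1$, $u$, and $u+1$ for all $u$ in
these sets. Put $R=\max_{t\in W}|t|$, $M=2\ell^2R^2+\ell$, and
$\mu(t)=(t,t^2,\ldots,t^{2\ell})$, and define
\[
 A_i=\{M\mu(u)-(0,\ldots,0,u,1):u\in U_i\},\qquad
 B=\{\ell M\mu(t):t\in W\}.
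\]
Then $A_1+\dots+A_\ell\subseteq\conv B$ if and only if there are no $u_i\in U_i$
with $u_1+\dots+u_\ell=0$.
\end{lemma}
\begin{proof}
The affine functions on $\RR^{2\ell}$ correspond to the polynomials
$q(t)=\sum_{j=0}^{2\ell}q_jt^j$ by
$\psi_q(y)=\ell Mq_0+\sum_{j\geq1}q_jy_j$, and $\psi_q(\ell M\mu(t))=\ell Mq(t)$.
Choose $u_i\in U_i$, let $\sigma=\sum_iu_i$, and let $y$ be the corresponding
point of the sum. Then
\begin{equation}
\label{eq:value}
 \psi_q(y)=M\sum_{i=1}^{\ell}q(u_i)-\sigma q_{2\ell-1}-\ell q_{2\ell}.
\end{equation}
We show that $y\notin\conv B$ if and only if $\sigma=0$.

If $\sigma=0$, we take $q(t)=\prod_i(t-u_i)^2$. Then $\psi_q$ is non-negative on
$B$ while $\psi_q(y)=-\ell$, so $y\notin\conv B$.

Now let $\sigma\neq0$, so that $|\sigma|\geq\ell+2$. Since $|W|\geq3\ell>2\ell$,
no non-zero $q$ vanishes on $W$ and $\conv B$ is full-dimensional. Every facet
contains at least $2\ell$ points of $B$. It is therefore given by an inequality
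$\psi_q\geq0$ in which $q(t)=\pm\prod_{z\in Z}(t-z)$ for a set $Z\subseteq W$ of
size $2\ell$, and $q$ is non-negative on $W$. We verify that $y$ satisfies this
inequality.

If some $q(u_i)$ is positive, then it is at least $1$. Using $|\sigma|\leq\ell R$
and $|q_{2\ell-1}|\leq2\ell R$ in~\eqref{eq:value}, we get
$\psi_q(y)\geq M-2\ell^2R^2-\ell=0$.

Otherwise, every $u_i$ is a root. All roots are simple and integral, and $q$ is
non-negative at $u_i-1$ and $u_i+1$. Since $q$ changes sign at $u_i$, one of
these two numbers, say $u_i+\xi_i$, is also a root. The $\ell$ triples
$\{u_i-1,u_i,u_i+1\}$ are disjoint, so we have found all of $Z$. The product
$\prod_i(t-u_i)(t-u_i-\xi_i)$ is non-negative on the integers and positive
somewhere on $W$, so it equals $q$ rather than $-q$. Thus $q_{2\ell}=1$ and
$q_{2\ell-1}=-2\sigma-\sum_i\xi_i$, and~\eqref{eq:value} gives
\[
 \psi_q(y)=\sigma\Bigl(2\sigma+\sum_i\xi_i\Bigr)-\ell
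 \geq|\sigma|\,(2|\sigma|-\ell)-\ell>0.\qedhere
\]
\end{proof}

Let $\alpha(X,d)$ be the infimum of all $\alpha$ for which $\Pi_d(X)$ can be
solved in time $O((m+N+L)^\alpha)$.

\begin{theorem}
\label{thm:fixed}
Assume ETH. There are constants $\kappa_1,\kappa_2>0$ such that, for every set
system $X$ and every $d$,
\[
 \kappa_1\min\{d,k(X)\}\leq\alpha(X,d)\leq\min\{d,\,k(X)+2\rho(X)\}+\kappa_2.
\]
In particular, $\alpha(X,d)=\Theta(\min\{d,k(X)\})$ for interval-closed set
systems.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:algorithm} and needs no hypothesis. The last
claim follows from the two bounds and Observation~\ref{obs:interval}.

For the lower bound, note first that $\alpha(X,d)\geq1$: if every element has a
single copy and all cost entries equal the same negative $L$-bit number, then
$m$ and $N$ are constant and the output has $\Omega(L)$ bits. So, with
$\kappa_1\leq1/2$, we may assume that $d\geq3$ and $k=k(X)\geq2$. Let
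$\ell=\min\{k,\lfloor(d-1)/2\rfloor\}$. Then $2\ell<d$ and
$\ell\geq\min\{d,k\}/4$.

Take a subset sum instance as in Lemma~\ref{lem:hypotheses}(b). We split its $n$
numbers into $\ell$ groups of size at most $\lceil n/\ell\rceil$, let $U_i$ be
the set of subset sums of group $i$, and subtract the target from the numbers in
$U_1$. Let $K$ exceed the largest absolute value in these sets by one. We add
$(2i-\ell-1)K$ to the numbers in $U_i$ and multiply everything by $\ell+2$. The
offsets add up to zero, so the instance is solvable if and only if some
$u_i\in U_i$ have sum zero. The sets now satisfy the assumptions of
Lemma~\ref{lem:sum}.

Lemmas~\ref{lem:sum} and~\ref{lem:embedding} yield an instance of $\Pi_d(X)$ in
which $m$ and $|B|$ are $O(2^{n/\ell})$ and $L=O(n)$. An algorithm with exponent
$\alpha\geq1$ thus decides subset sum in time $2^{\alpha n/\ell}n^{O(1)}$, which
forces $\alpha\geq\delta\ell$. We can take $\kappa_1=\min\{\delta/4,1/2\}$.
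\end{proof}

\section{A dichotomy for combinatorial problems}
\label{sec:dichotomy}

So far, the set system was fixed. We now let it be part of the input. A
\emph{problem} is a class $\calX$ of encoded set systems for which, in
polynomial time, we can list the ground set, find one member, and test whether a
given set is a member. An instance consists of $X\in\calX$ and costs
$c\colon E\to\ZZ^d$, and the task is again to list $\ESN$.

A \emph{parallel extension} of $X$ replaces every element by one or more copies.
Its members arise by choosing an $x\in X$ and one copy of each element of $x$. We
say that $\calX$ \emph{allows parallel elements} if it contains all parallel
extensions of its set systems, and their encodings can be computed in time
polynomial in the encoding of $X$ and the number of copies.

For two objectives, let $X_\lambda$ be the set of members of $X$ that are
optimal for the weight $\lambda$. The algorithm of Bachtler, Fritz, and Ruzika
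is correct for every relation on $X$ with the following
property~\cite[Section~3.2]{BFR26}:
\begin{itemize}
 \item[$(*)$] if $\lambda>0$, $x\in X_\lambda$, and some member of $X_\lambda$
 has a smaller first objective than $x$, then one such member is related to $x$.
\end{itemize}
Let $\mathcal{R}_h$ relate two sets if they differ in at most $h$ elements. The
next theorem shows that this bi-objective condition decides tractability for any
number of objectives. The equivalence of its first two parts is a form of the
classical link between exact neighbourhoods and polytope edges~\cite{Sav76}.

\begin{theorem}
\label{thm:dichotomy}
Assume ETH. For a problem $\calX$ that consists of interval-closed set systems
and allows parallel elements, the following are equivalent.
\begin{enumerate}
 \item The exchange numbers of the set systems in $\calX$ are bounded.
 \item For some $h$, the relation $\mathcal{R}_h$ satisfies $(*)$ in all
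 bi-objective instances.
 \item There is an output-polynomial algorithm when $d$ is part of the input.
 \item There is an $\alpha$ such that, for every fixed $d$, instances of size $I$
 can be solved in time $O((I+N)^\alpha)$.
\end{enumerate}
If these conditions fail, then any such exponent for $d$ objectives is
$\Omega(d)$.
\end{theorem}
\begin{proof}
Assume (a) with the bound $k$. The set $X_\lambda$ is the vertex set of a face of
$\conv X$. If $x$ does not minimise the first objective over this face, then an
adjacent set in the face is better. By Observation~\ref{obs:interval}, (b) holds
with $h=2k$.

Conversely, assume (b) and let $x,x'$ be adjacent. Let $\gamma\in\ZZ^E$ have
them as its only minimisers and choose $g\in\ZZ^E$ with $g(x')<g(x)$. For the
objectives $\gamma+g$ and $\gamma-g$ and for $\lambda=(\frac12,\frac12)$, we have
$X_\lambda=\{x,x'\}$. So $(*)$ shows that $x$ and $x'$ differ in at most $h$
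elements, which gives (a).

To obtain (c) from (a), we run Algorithm~\ref{alg:main} with $C_e=\{c_e\}$ and
$\rho=0$. In the adjacency test, we use all members that differ from the current
one in at most $2k$ elements. They include all neighbours and can be listed in
polynomial time. It remains to compute $\opt(\lambda)$, which amounts to
minimising a single integral cost function $g$ of polynomial encoding length. We
use a standard augmentation argument, compare~\cite{SWZ95}. Let $x\in X$, let
$x^*$ be optimal, and write $x^*-x=\sum_i\mu_i(x^i-x)$ with $\mu_i\geq0$ and
$x^i$ adjacent to $x$. The Hamming distance from $x$ is an affine function on
$\{0,1\}^E$, so $\sum_i\mu_i\leq|E|$. Hence some $x^i$ reduces the gap
$g(x)-g(x^*)$ by at least a $1/|E|$ fraction. Repeatedly moving to the best
member within distance $2k$ thus reaches an optimum in polynomially many steps.

Clearly, (c) implies (d). Finally, assume that (a) fails, and that instances
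with $d$ objectives can be solved in time $O((I+N)^\alpha)$, where $\alpha\geq1$.
Fix an $X\in\calX$ with $k(X)\geq d$. Since $\calX$ allows parallel elements, an
instance of $\Pi_d(X)$ can be written as an instance of $\calX$ in time
$O((m+L)^\beta)$, where $\beta\geq1$ depends only on $\calX$. By
Theorem~\ref{thm:fixed}, $\alpha\beta\geq\alpha(X,d)\geq\kappa_1d$. This proves
the last claim and shows that (d) fails.
\end{proof}

\begin{corollary}
Assume ETH. For $s$-$t$-paths, minimal $s$-$t$-cuts, bipartite perfect
matchings, and spanning arborescences in multigraphs, there is no
output-polynomial algorithm for $\ESN$ when $d$ is part of the input. For fixed
$d$, the exponent of $I+N$ is $\Omega(d)$. Both statements hold even for
positive costs.
\end{corollary}
\begin{proof}
These problems consist of clutters and allow parallel elements; for cuts, copies
are created by subdividing an edge. Their exchange numbers are unbounded by
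Example~\ref{ex:systems}, and the proof of Theorem~\ref{thm:dichotomy} only
needs the set systems listed there. For each of them, some positive
$\pi\in\ZZ^E$ takes the same value on all members. Adding a large multiple of
$\pi_e\one$ to the vectors of every $C_e$ makes the costs positive and merely
translates $Y$.
\end{proof}

For these problems, the exponent of B\"okler and Mutzel~\cite{BM15} is thus
optimal up to a constant factor under ETH. We close the section by showing why
the dichotomy is restricted to interval-closed set systems.

\begin{example}
\label{ex:limits}
The system $X=\{\emptyset,E\}$ has $k(X)=1$ and $\rho(X)\leq1$. So
Theorem~\ref{thm:algorithm} is output-polynomial even when $E$ is part of the
input, although the two adjacent sets differ in $|E|$ elements.

On the other hand, let $E=\{b_1,\ldots,b_t,a_1,\ldots,a_\ell\}$ and let $X$ be
the chain formed by $E$ and the sets $\{b_1,\ldots,b_i\}$ for $1\leq i\leq t$.
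Again, $k(X)=1$. Take a containment instance with $B=\{y^1,\ldots,y^t\}$ and put
$y^0=0$. We give $b_i$ the single cost $y^i-y^{i-1}$, $a_1$ the set $A_1-y^t$,
and every other $a_i$ the set $A_i$. Then $Y=B\cup(A_1+\dots+A_\ell)$. With one
variable per block and one clause per group, each group in Lemma~\ref{lem:sat}
has just one bad tuple, so that construction takes polynomial time. Hence there
is no output-polynomial algorithm for all chains unless
$\mathrm{P}=\mathrm{NP}$.
\end{example}

\section{Conclusion and Future Research}

For problems with parallel elements, we related the cost of computing all
extreme-supported non-dominated points to the adjacency graph. Under SETH, the
exchange number is the exact exponent of the number of elements for every fixed
set system. Under ETH and for interval-closed set systems, the better of
scalarisation and neighbourhood search has the optimal overall exponent up to a
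constant factor, and bounded exchanges characterise the output-polynomial
problems.

Two gaps remain. First, Theorem~\ref{thm:fixed} does not determine the constant
factor, and it would be interesting to know for which $d$ adjacency starts to
beat scalarisation. Second, our dichotomy does not cover problems with long
insertions. Example~\ref{ex:limits} shows that these can be tractable or hard,
and a parameter that separates the two cases is still missing.

\end{document}
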